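# A short proof of the Stewart–Anitescu theorems on gradients of smoothed discontinuous differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a differential equation whose right-hand side switches between two $C^2$ vector fields across a $C^2$ hypersurface, and whose solutions exist and are unique forward in time. The switch is smoothed over a layer of width $\sigma$ by a continuous, nonnegative, compactly supported kernel, and the result is integrated by Euler's method with step $h$. Stewart and Anitescu proved that the computed sensitivities and adjoints converge to the exact ones. They required $h=o(\sigma)$ when both fields cross the surface transversally in the same direction, and $h=o(\sigma^2)$ when both point strictly toward it. We give a short, self-contained proof of both theorems. In the first case the trajectory must start and end off the surface. In the second, the kernel must be positive inside its support, and the final time must differ from the time of arrival at the surface. In that case our proof needs only $h\le\kappa\sigma$ for a small constant $\kappa$.

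**Mathematics Subject Classification** Primary: 49Q12; Secondary: 34A36 · 65L20

## 1 Introduction

Take a unit mass that moves under dry friction and a constant push $a\ge0$. Its velocity obeys

$$\dot v\in a-\operatorname{Sgn}(v),\qquad v(0)=v_0<0, \tag{1}$$

where $\operatorname{Sgn}(0)=[-1,1]$. The velocity vanishes at time $t^*=-v_0/(a+1)$. If $a>1$, it *crosses* zero, and $\partial v(T)/\partial v_0=(a-1)/(a+1)$ for $T>t^*$. If $a<1$, it is *trapped* at zero, and the derivative is $0$. Yet Euler's method applied to (1) gives the derivative $1$ whenever no iterate is exactly zero, however small the step.

Stewart and Anitescu [7] showed that smoothing the right-hand side repairs this defect if the step $h$ is small compared with the smoothing parameter $\sigma$. Their main result has two parts: Theorem 2 of [7] treats crossing with $h=o(\sigma)$, and Theorem 3 treats trapping with $h=o(\sigma^2)$. For crossing, they find the limit of the smoothed variational equation and then estimate the discretization errors. For trapping, they determine the asymptotics of the smoothing weight and expand long products of rotating near-projections on an intermediate time scale. They suggest, without proof, that $h=o(\sigma)$ suffices there too.

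The closest later work is that of Westenbroek, Xiong, Ames and Sastry [8], who allow controls, weaken the one-sided Lipschitz hypothesis of [7], and obtain the rate $O(\sigma)$. Their convergence theorem concerns the smoothed differential equation rather than its discretization. Nurkanović, Sperl, Albrecht and Diehl [5] prove convergence of sensitivities for a method that locates the switching times. Li, Zhou and Yan [3] analyze Euler's method at unsmoothed crossings, and compare the two iterated limits in $h$ and $\sigma$ in a scalar example.

Our proof uses no result of [7], and differs from the one given there in three ways.

1. We pass directly from the Euler iterates to the discontinuous system. No solution of the smoothed equation, and no convergence rate for the states, is needed.
2. At a crossing, the product of the Euler Jacobians telescopes to the jump matrix.
3. In the trapped case, projecting along the integral curves of the jump field removes the stiff term from the tangential recursion. The normal component is damped by a scalar factor. This works for $h\le\kappa\sigma$, and so confirms the suggestion in [7].

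Several ingredients are known. The jump matrix goes back to Aizerman and Gantmakher [1], and the smoothing is of the kind studied by Sotomayor and Teixeira [6]. The sliding field and the compactness argument for the states are classical; see Filippov [2]. Our projection is a version of the *regular form* of sliding mode control, due to Luk'yanov and Utkin [4]. Identifying the limit through locally uniform control of the derivatives is a standard device, applied to the smoothed equation in [8].

### 1.1 Organization of the paper

Section 2 describes the model. Section 3 introduces the numerical method and three elementary lemmas. The crossing case is proved in Sect. 4 and the trapped case in Sect. 5.

### 1.2 Notation

We write $\nabla f$ for the Jacobian matrix, so the gradient of a scalar function is a row vector. Norms are Euclidean or the induced operator norms.

Limits are taken along a sequence of computations, specified in (5), whose index is suppressed. Estimates are asserted for all sufficiently late members of the sequence. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in the step number $k$ over the range being discussed. Positive constants $C,c,c'$ are independent of $\sigma$, $h$ and $k$, and $C$ may change from line to line.

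## 2 The model differential inclusion

Let $f_1,f_2\colon\mathbb R^n\to\mathbb R^n$ and $\psi\colon\mathbb R^n\to\mathbb R$ be $C^2$. The model is

$$\dot x\in F(x)=\begin{cases}\{f_1(x)\},&\psi(x)<0,\\ \{f_2(x)\},&\psi(x)>0,\\ \operatorname{co}\{f_1(x),f_2(x)\},&\psi(x)=0.\end{cases} \tag{2}$$

We assume throughout that each initial value $x_0$ gives exactly one absolutely continuous solution $x(t)=x(t;x_0)$ on $[0,\infty)$.

This is weaker than the one-sided Lipschitz condition of [7], which requires $(y-y')^T(x-x')\le L\|x-x'\|^2$ for $y\in F(x)$ and $y'\in F(x')$. Indeed, $F$ is upper semicontinuous with nonempty compact convex values, so solutions exist and can be continued while they remain bounded [2, §7]. The one-sided condition and Gronwall's inequality then exclude blow-up and nonuniqueness.

Put

$$\Sigma=\{x\mid\psi(x)=0\},\qquad u=f_2-f_1,\qquad \gamma_i=\nabla\psi\,f_i\quad(i=1,2).$$

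The *arrival time* is $t^*=\inf\{t\ge0\mid x(t)\in\Sigma\}\in[0,\infty]$. When it is finite, we write $x^*=x(t^*)$. Let $U_i(b,a)$ be the transition matrix from time $a$ to time $b$ of $\dot s=\nabla f_i(x(t))s$.

Fix $T\ge0$ and a $C^1$ objective $g\colon\mathbb R^n\to\mathbb R$. The *exact sensitivity* is $\nabla_{x_0}x(T;x_0)$. The *exact adjoint* is the gradient of the objective with respect to the state at time $t$:

$$\lambda(t)^T=\nabla_\xi\,\big[g(x(T-t;\xi))\big]\Big|_{\xi=x(t)}.$$

The existence of these derivatives will be part of our conclusions.

## 3 Smoothing and discretization

Throughout, $\rho\colon\mathbb R\to[0,\infty)$ is continuous, vanishes outside $[-1,1]$, and has integral one. Set

$$\varphi(z)=\int_{-\infty}^z\rho,\qquad f_\sigma=f_1+\varphi(\psi/\sigma)\,u.$$

With $t_k=kh$ and $J_k=I+h\nabla f_\sigma(x^k)$, Euler's method and its sensitivity and adjoint recursions are

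$$x^{k+1}=x^k+hf_\sigma(x^k), \tag{3}$$

$$s^{k+1}=J_ks^k,\quad s^0=I,\qquad \lambda^k=J_k^T\lambda^{k+1},\quad\lambda^N=\nabla g(x^N)^T, \tag{4}$$

for $0\le k<N$. Thus $s^N$ is the Jacobian of the map $x^0\mapsto x^N$. We consider arbitrary sequences of computations with

$$\sigma\to0,\qquad 0<h\le\sigma,\qquad Nh\to T,\qquad x^0\to x_0. \tag{5}$$

Letting the starting point vary will give us the adjoints and the differentiability of the exact solution at almost no cost. We abbreviate

$$\psi_k=\psi(x^k),\qquad\theta_k=\varphi(\psi_k/\sigma),\qquad\beta_k=\frac h\sigma\,\rho(\psi_k/\sigma).$$

### 3.1 The computed trajectory

**Lemma 1** *Along any sequence (5), $\max_{k\le N}\|x^k-x(t_k)\|\to0$.*

*Proof* Take an open ball $B$ containing $x([0,T+1])$. Let $y$ be the Euler polygon on $[0,T+1]$, frozen from the first time $\tau$ at which it reaches $\partial B$. If it never does, put $\tau=T+1$.

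These polygons are uniformly Lipschitz. Hence every subsequence has a further subsequence along which $\tau\to\bar\tau$, $y\to\bar y$ uniformly, and the step functions with values $\theta_k$ converge weakly in $L^2$ to some $\bar\theta$ with values in $[0,1]$. Passing to the limit in the summed form of (3) gives

$$\bar y(t)=x_0+\int_0^t\big(f_1(\bar y)+\bar\theta\,u(\bar y)\big),\qquad 0\le t\le\bar\tau.$$

On this interval, $\bar\theta=0$ almost everywhere on $\{\psi(\bar y)<0\}$, and $\bar\theta=1$ almost everywhere on $\{\psi(\bar y)>0\}$. So $\bar y$ solves (2), and equals $x$ on $[0,\bar\tau]$. In particular $y(\tau)\to x(\bar\tau)\in B$, which forces $\tau=T+1$ eventually. Every subsequential limit is therefore $x$. □

The iterates are thus bounded. Differentiating $f_\sigma$ and expanding $\psi$, we get

$$J_k=I+\beta_k\,u(x^k)\nabla\psi(x^k)+O(h), \tag{6}$$

$$\psi_{k+1}-\psi_k=h\big[(1-\theta_k)\gamma_1(x^k)+\theta_k\gamma_2(x^k)\big]+O(h^2). \tag{7}$$

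### 3.2 Steps outside the transition region

**Lemma 2** *Let $A(t)$ be a continuous matrix function on a compact interval, and let $U$ be the transition matrix of $\dot p=A(t)p$. Let $t_m\le t_l$ lie in that interval, with $t_m\to a$ and $t_l\to b$. Suppose that*

$$p^{k+1}=(I+hA(t_k))p^k+e^k\quad(m\le k<l),\qquad p^m\to\bar p,\qquad\sum_k\|e^k\|\to0.$$

*Then $p^l\to U(b,a)\bar p$.*

*Proof* The matrices $U(t_k,t_m)p^m$ satisfy the same recursion with $o(h)$ in place of $e^k$. Subtracting, we find that $\|p^l-U(t_l,t_m)p^m\|\le(1+Ch)^{l-m}\sum_k(\|e^k\|+o(h))\to0$. □

Suppose that $\psi_k\le-\sigma$ for all $m\le k<l$ (put $i=1$), or that $\psi_k\ge\sigma$ for all these $k$ (put $i=2$). Then $J_k=I+h\nabla f_i(x(t_k))+o(h)$ by Lemma 1, and the partial products are bounded. Lemma 2 gives

$$J_{l-1}\cdots J_m\to U_i(b,a)\qquad\text{if }t_m\to a,\ t_l\to b. \tag{8}$$

In particular, $s^N\to U_i(T,0)$ when $T<t^*$.

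### 3.3 Exact sensitivities and adjoints

Fix a step-size rule: either $h=o(\sigma)$, or $h\le\kappa\sigma$ with a given $\kappa\in(0,1]$. Call the pair $(x_0,T)$ *convergent* if there is a matrix $S$ such that $s^N\to S$ along every sequence (5) obeying the rule.

**Lemma 3** (a) *If $(x_0,T)$ is convergent, then $x(T;\cdot)$ is differentiable at $x_0$, with derivative $S$.*

(b) *If $0\le t\le T$ and $(x(t),T-t)$ is convergent, then $\lambda(t)$ exists. Along every sequence (5) obeying the rule, $\lambda^k\to\lambda(t)$ whenever $t_k\to t$.*

*Proof* (a) Fix one sequence of parameters $(\sigma,h,N)$, and let $X_j$ be the map $x^0\mapsto x^N$ for its $j$th member. Given $\epsilon>0$, there is a ball about $x_0$ on which $\|\nabla X_j-S\|\le\epsilon$ for all large $j$. Otherwise we could select a subsequence and starting points tending to $x_0$ for which $s^N\not\to S$. For $\xi$ in this ball,

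$$\|X_j(\xi)-X_j(x_0)-S(\xi-x_0)\|\le\epsilon\|\xi-x_0\|.$$

By Lemma 1, the same inequality holds with $x(T;\cdot)$ in place of $X_j$.

(b) We have $\lambda^k=(J_{N-1}\cdots J_k)^T\nabla g(x^N)^T$. The product is the sensitivity of a computation that starts at $x^k\to x(t)$ and runs for time $(N-k)h\to T-t$. Apply (a), Lemma 1 and the chain rule. □

It therefore remains only to show that $s^N$ has a limit independent of the sequence.

## 4 Convergence of the gradients when $\gamma_1>0$ and $\gamma_2>0$

The following is Theorem 2 of [7], including the proviso on the end points stated in the abstract of that paper.

**Theorem 1** *Under the standing assumptions of Sects. 2 and 3, suppose that $\gamma_1,\gamma_2>0$ on $\Sigma$, and that neither $x_0$ nor $x(T)$ lies on $\Sigma$. Then, along every sequence (5) with $h=o(\sigma)$,*

$$s^N\to\nabla_{x_0}x(T;x_0).$$

*Moreover, $\lambda^k\to\lambda(t)$ whenever $t_k\to t\in[0,T]$ and $x(t)\notin\Sigma$.*

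We count the steps in the transition region in Sect. 4.1, and multiply their Jacobians in Sect. 4.2.

### 4.1 The steps in the transition region

The function $\psi(x(t))$ is strictly increasing near each of its zeros, so it has at most one zero. If $T<t^*$, then $(x_0,T)$ is convergent by (8). Assume therefore that $0<t^*<T$.

By Lemma 1 and (7), there is $c>0$ such that the following holds for each small fixed $\delta>0$:

- $\psi_k\le-\sigma$ when $t_k\le t^*-\delta$;
- $\psi_{k+1}-\psi_k\ge ch$ when $|t_k-t^*|\le\delta$;
- $\psi_k\ge\sigma$ when $t_k\ge t^*+\delta$.

Let $m$ be the last index with $\psi_m\le-\sigma$, and $l$ the first with $\psi_l\ge\sigma$. It follows that

$$t_m,t_l\to t^*,\qquad 0<l-m=O(\sigma/h),\qquad\theta_m=0,\quad\theta_l=1.$$

Formula (8) applies to the steps before $m$ and to those from $l$ onward.

### 4.2 A telescoping product

Write $R=u(x^*)\nabla\psi(x^*)$ and $\gamma_i^*=\gamma_i(x^*)$, and define

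$$M(\theta)=I+\frac{\theta}{\gamma_1^*}R,\qquad \nu(\theta)=(1-\theta)\gamma_1^*+\theta\gamma_2^*.$$

Since $R^2=(\gamma_2^*-\gamma_1^*)R$, we have the exact identity

$$(I+\beta R)\,M(\theta)=M\big(\theta+\beta\nu(\theta)\big). \tag{9}$$

For $m\le k<l$ we have $x^k=x^*+o(1)$. The increment $(\psi_{k+1}-\psi_k)/\sigma$ is $O(h/\sigma)=o(1)$, and $\rho$ is uniformly continuous. So (6), (7) and the mean value theorem give

$$J_k=I+\beta_kR+o(h/\sigma),\qquad\theta_{k+1}=\theta_k+\beta_k\nu(\theta_k)+o(h/\sigma).$$

By (9), $J_kM(\theta_k)-M(\theta_{k+1})=o(h/\sigma)$. Since $M(\theta_m)=I$ and $\theta_l=1$,

$$J_{l-1}\cdots J_m-M(1)=\sum_{k=m}^{l-1}J_{l-1}\cdots J_{k+1}\big[J_kM(\theta_k)-M(\theta_{k+1})\big].$$

The sum has $O(\sigma/h)$ terms, and each product of Jacobians has norm at most $(1+Ch/\sigma)^{l-m}=O(1)$. The sum therefore tends to zero. Together with (8), this gives

$$s^N\to U_2(T,t^*)\left[I+\frac{u(x^*)\nabla\psi(x^*)}{\gamma_1(x^*)}\right]U_1(t^*,0). \tag{10}$$

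Thus $(x_0,T)$ is convergent. The same argument applies to $(x(t),T-t)$ when $x(t)\notin\Sigma$. Lemma 3 completes the proof of Theorem 1. □

## 5 Convergence of the gradients when $\gamma_1>0$ and $\gamma_2<0$

**Theorem 2** *Under the standing assumptions of Sects. 2 and 3, suppose that $\gamma_1>0>\gamma_2$ on $\Sigma$, that $\rho>0$ on $(-1,1)$, and that $T\ne t^*$. Then there is $\kappa\in(0,1]$ such that, along every sequence (5) with $h\le\kappa\sigma$,*

$$s^N\to\nabla_{x_0}x(T;x_0).$$

*Moreover, $\lambda^k\to\lambda(t)$ whenever $t_k\to t\in[0,T)$. In particular, these conclusions hold if $h=o(\sigma)$.*

This contains Theorem 3 of [7]. The positivity of $\rho$ is not an additional assumption: that paper requires $\operatorname{supp}\rho=[-1,1]$ and, in its Sect. 6.1.4, inequalities giving $\min(\varphi,1-\varphi)\le C\rho$ on $[-1,1]$. The time $T=t^*$ must be excluded because the exact sensitivity need not exist then, as (1) shows. The terminal adjoint $\lambda^N$ converges to $\lambda(T)$ by Lemma 1.

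The proof has three parts. In Sect. 5.1 we show that the iterates settle strictly inside the transition region. In Sect. 5.2 we derive recursions for the tangential and normal parts of $s^k$, and in Sect. 5.3 we pass to the limit.

If $T<t^*$, the theorem follows from (8) and Lemma 3, so let $t^*<T$. We may assume that $\psi(x_0)\le0$, since replacing $(f_1,f_2,\psi,\rho(z))$ by $(f_2,f_1,-\psi,\rho(-z))$ preserves $f_\sigma$ and the hypotheses. Near $\Sigma$, the quantity $|\psi(x(t))|$ decreases whenever it is nonzero. Hence the compact set

$$\Gamma=x([t^*,T])$$

lies in $\Sigma$.

### 5.1 Confinement to the transition region

Let $m$ be the first index with $\psi_m>-\sigma$ or $t_m\ge t^*$. By Lemma 1 and (8),

$$t_m\to t^*,\qquad s^m\to U_1(t^*,0),\qquad\max_{m\le k\le N}\operatorname{dist}(x^k,\Gamma)\to0.$$

From now on, $m\le k\le N$.

Choose $r\in(0,1)$ close to $1$ and $c>0$ so that, on $\Gamma$, the function $(1-\theta)\gamma_1+\theta\gamma_2$ is at least $2c$ for $0\le\theta\le\varphi(-r)$ and at most $-2c$ for $\varphi(r)\le\theta\le1$. Take $K>\max_\Gamma(\gamma_1-\gamma_2)$, and fix $\kappa\in(0,1]$ with

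$$r':=r+K\kappa<1,\qquad K\kappa\max\rho\le1. \tag{11}$$

Let $h\le\kappa\sigma$. By (7), each step changes $\psi_k$ by at most $Kh$. If $|\psi_k|\ge r\sigma$, the change is directed toward zero and has size at least $ch$. Therefore

$$|\psi_{k+1}|\le\max\{|\psi_k|-ch,\ r'\sigma\}.$$

So $|\psi_k|\le r'\sigma$ for all $k\ge l:=m+\lceil|\psi_m|/(ch)\rceil$. Since $\psi_m\to0$, we have $t_l\to t^*$.

Put $\alpha_k=\beta_k\,(\gamma_1-\gamma_2)(x^k)$. By (11), and because $\rho$ has a positive minimum on $[-r',r']$,

$$0\le\alpha_k\le1\quad(k\ge m),\qquad\alpha_k\ge c'h/\sigma\quad(k\ge l). \tag{12}$$

### 5.2 Tangential and normal sensitivities

The field $u$ is transversal to $\Sigma$, since $\nabla\psi\,u=\gamma_2-\gamma_1<0$ there. Let $\Psi_\tau$ be its local flow. For $x$ near $\Gamma$, let $\tau(x)$ be the unique small solution of $\psi(\Psi_\tau(x))=0$, and put

$$\pi(x)=\Psi_{\tau(x)}(x).$$

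The flow is $C^2$ in $(\tau,x)$, so $\pi$ is $C^2$ near $\Gamma$ by the implicit function theorem. This map is constant along the integral curves of $u$ and fixes the points of $\Sigma$. Hence

$$\nabla\pi\,u=0\ \text{ near }\Gamma,\qquad\nabla\pi=P:=I+\frac{u\,\nabla\psi}{\gamma_1-\gamma_2}\ \text{ on }\Sigma\text{ near }\Gamma. \tag{13}$$

The first identity is the key to the proof. It shows that

$$f^*:=\nabla\pi\,f_\sigma=\nabla\pi\,f_1 \tag{14}$$

is a $C^1$ field that *does not depend on $\sigma$*. On $\Sigma$ it equals Filippov's sliding field $f_1+\gamma_1u/(\gamma_1-\gamma_2)$. Let $U^*$ be the transition matrix of $\dot s=\nabla f^*(x(t))s$.

Define

$$p^k=\nabla\pi(x^k)s^k,\qquad w^k=\nabla\psi(x^k)s^k.$$

By (13), $\nabla\pi(x^k)=P(x^k)+o(1)$. Consequently

$$\|s^k-p^k\|\le C\|w^k\|+o(1)\|s^k\|,\qquad\text{and so}\qquad\|s^k\|\le C(\|p^k\|+\|w^k\|). \tag{15}$$

Since $J_k=O(1)$ and $\nabla\psi(x^{k+1})=\nabla\psi(x^k)+O(h)$, formula (6) gives the normal recursion

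$$w^{k+1}=(1-\alpha_k)w^k+O(h)\|s^k\|. \tag{16}$$

For the tangential recursion, let $H_k=O(1)$ be the derivative of $\nabla\pi$ at $x^k$ in the direction $f_\sigma(x^k)$. Taylor's theorem gives

$$\nabla\pi(x^{k+1})=\nabla\pi(x^k)+hH_k+o(h).$$

Differentiating (14) and using the symmetry of the second derivatives of $\pi$, we also have

$$\nabla f^*(x^k)=H_k+\nabla\pi(x^k)\nabla f_\sigma(x^k).$$

Together these yield

$$\nabla\pi(x^{k+1})J_k=\nabla\pi(x^k)+h\nabla f^*(x^k)+hH_k(J_k-I)+o(h).$$

Multiply by $s^k$, and note from (6) that $(J_k-I)s^k=\beta_ku(x^k)w^k+O(h)\|s^k\|$. We obtain

$$p^{k+1}=p^k+h\nabla f^*(x^k)s^k+O(h)\|w^k\|+o(h)\|s^k\|. \tag{17}$$

### 5.3 Passage to the limit

By (12) and (15)–(17), the sum $\|p^k\|+\|w^k\|$ grows by a factor of at most $1+Ch$ per step. Thus $p^k$, $w^k$ and $s^k$ are bounded.

For $k\ge l$, (12) and (16) now give $\|w^{k+1}\|\le(1-c'h/\sigma)\|w^k\|+Ch$. Hence

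$$\|w^k\|\le Ce^{-c'(t_k-t_l)/\sigma}+C\sigma\qquad(k\ge l).$$

Since $t_m,t_l\to t^*<T$, it follows that

$$w^N\to0,\qquad h\sum_{k=m}^{N}\|w^k\|\le C(t_l-t_m)+C\sigma\to0. \tag{18}$$

By (15) and Lemma 1, the recursion (17) takes the form

$$p^{k+1}=\big(I+h\nabla f^*(x(t_k))\big)p^k+e^k,\qquad\|e^k\|\le Ch\|w^k\|+o(h).$$

Here $\sum_k\|e^k\|\to0$ by (18), and $p^m\to P(x^*)U_1(t^*,0)$. Lemma 2 gives the limit of $p^N$, while (15) and (18) give $s^N-p^N\to0$. Therefore

$$s^N\to U^*(T,t^*)\,P(x^*)\,U_1(t^*,0). \tag{19}$$

Thus $(x_0,T)$ is convergent. For $0\le t<T$, the trajectory starting at $x(t)$ has arrival time $\max(t^*-t,0)<T-t$. Its sliding arc is contained in $\Gamma$, so the same $r$, $c$, $K$ and $\kappa$ serve for it. Hence $(x(t),T-t)$ is convergent too, and Lemma 3 completes the proof of Theorem 2. □

### 5.4 The jump rules

The middle factors of (10) and (19) are the jump matrices in Eqs. (16) and (14) of [7]. That paper extends $f^*$ off $\Sigma$ in a different way, which does not affect (19). Indeed, the columns of $P(x^*)$ are tangent to $\Sigma$, and on tangent vectors $U^*$ is the derivative of the sliding flow within $\Sigma$.

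Applying (19) to the trajectory starting at $x(t)$ gives

$$\lambda(t)=\begin{cases}U_1(t^*,t)^TP(x^*)^TU^*(T,t^*)^T\,\nabla g(x(T))^T,&0\le t<t^*,\\[2pt] P(x(t))^TU^*(T,t)^T\,\nabla g(x(T))^T,&t^*\le t<T.\end{cases}$$

The first line agrees with the adjoint equation and the jump rule (51) of [7, Sect. 6.1.8]. During sliding, the solution of that adjoint equation must be multiplied by $P(x(t))^T$ to give the true gradient, which is the limit of the discrete adjoints. For example, in (1) with $a<1$ and $g(v)=v$, the unprojected solution equals $1$ while the mass is at rest, and the true gradient is $0$.

## 6 Conclusions

Each of the two convergence theorems of [7] rests on a single identity. At a transversal crossing, (9) makes the product of the Euler Jacobians telescope when $h=o(\sigma)$. On a strictly attracting surface, (14) removes the smoothing parameter from the tangential dynamics, and a kernel that is positive inside its support damps the normal sensitivity. In that case a small fixed ratio $h/\sigma$ suffices. Like Theorems 2 and 3 of [7], our results assume a single switching surface with strict sign conditions. They do not address grazing or exit from sliding.

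## References

1. Aizerman, M.A., Gantmakher, F.R.: On the stability of periodic motions. J. Appl. Math. Mech. **22**, 1065–1078 (1958)
2. Filippov, A.F.: Differential Equations with Discontinuous Righthand Sides. Kluwer, Dordrecht (1988)
3. Li, X., Zhou, R., Yan, X.: Branch geometry and finite-radius sensitivity of hard-ReLU training. arXiv:2608.30960 (2026)
4. Luk'yanov, A.G., Utkin, V.I.: Methods for reduction of equations of dynamic systems to a regular form. Autom. Remote Control **42**(4), 413–420 (1981)
5. Nurkanović, A., Sperl, M., Albrecht, S., Diehl, M.: Finite elements with switch detection for direct optimal control of nonsmooth systems. arXiv:2205.05337 (2022)
6. Sotomayor, J., Teixeira, M.A.: Regularization of discontinuous vector fields. In: International Conference on Differential Equations (Lisboa, 1995), pp. 207–223. World Scientific (1998)
7. Stewart, D.E., Anitescu, M.: Optimal control of systems with discontinuous differential equations. Numer. Math. **114**, 653–695 (2010)
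8. Westenbroek, T., Xiong, X., Ames, A.D., Sastry, S.S.: Technical report: optimal control of piecewise-smooth control systems via singular perturbations. arXiv:1903.11781 (2019)
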